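\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The critical rate of boundary impulses for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when summable boundary impulses at prescribed instants $\tau_k\uparrow T$ can steer the heat equation exactly to zero. The domain is an interval or a cylinder of length $L$ controlled at one end, or a ball of radius $L$ controlled on its whole boundary. Every sequence of instants has a critical length $L_*$: for $L<L_*$ all initial states can be steered to zero, and for $L>L_*$ no nonzero state can. We determine $L_*$ for every sequence, up to an absolute factor. If $k(T-\tau_k)\to c\in(0,\infty)$ and the numbers $1/(T-\tau_k)$ are uniformly separated, then $L_*^2=2\pi c$ exactly. On any smooth bounded domain, such instants give null controllability from a given open part of the boundary once $c$ is large enough. The case $L=L_*$ is left open.
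\end{abstract}

\section{Introduction}

In most work on impulse control of the heat equation, an impulse is an arbitrary function on an open subset of the domain. One such impulse gives approximate null controllability \cite{PWX}, but finitely many do not give null controllability in general \cite{QW}. Accordingly, the minimal time problems of Duan, Wang and Zhang \cite{DWZ} and of Xin and Yan \cite{XY} have a ball as target. Burq and Moyano \cite[Theorem 4]{BuM} reached the origin with infinitely many interior impulses whose gaps decrease at most geometrically.

A boundary impulse is much poorer: on an interval it is a single number. The classical results on boundary null controllability let the control act during a time interval \cite{FR,FI} or on a set of times of positive measure \cite{AEWZ,MS}. We ask which prescribed sequences of instants suffice. The answer is a sharp sampling threshold which depends on the size of the domain.

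\subsection{Formulation of the Problem}

Let $\Omega\subset\mathbb R^N$ be a bounded domain and $\Gamma\subset\partial\Omega$. Our main results concern three geometries, each with a length $L>0$:
\begin{itemize}
\item[(G1)] $\Omega=(0,L)$ and $\Gamma=\{0\}$, so that $L^2(\Gamma)=\mathbb R$.
\item[(G2)] $\Omega=(0,L)\times\Omega'$ with $\Omega'$ a bounded domain, and $\Gamma=\{0\}\times\Omega'$.
\item[(G3)] $\Omega$ is a ball of radius $L$, $N\ge2$, and $\Gamma=\partial\Omega$.
\end{itemize}
Fix instants $0<\tau_1<\tau_2<\cdots$ with limit $T<\infty$, and put $s_k:=T-\tau_k$. The controlled equation is
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\partial_ty-\Delta y=0&\text{in }\Omega\times(0,T),\\
y=\chi_\Gamma\sum_{k\ge1}u_k\,\delta_{t=\tau_k}&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
A control is a sequence $u=(u_k)$ with $\|u\|_1:=\sum_k\|u_k\|_{L^2(\Gamma)}<\infty$. We write $\Delta$ for the Dirichlet Laplacian and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Define $B:L^2(\Gamma)\to D(\Delta)'$ by $B^*\varphi=-\partial_\nu\varphi|_\Gamma$. Equation \eqref{eq} means that the state jumps by $Bu_k$ at time $\tau_k$, so that
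\begin{equation}\label{sol}
y(T;y_0,u)=e^{T\Delta}y_0+\sum_{k\ge1}e^{s_k\Delta}Bu_k\quad\text{in }D(\Delta)'.
\end{equation}
Let $B_r(0)$ be the closed ball of radius $r\ge0$ in $L^2(\Omega)$. In analogy with \cite{XY}, we consider the minimal norm problem
\begin{center}
$({\rm NP})_r\qquad N^*(r):=\inf\big\{\|u\|_1:\ y(T;y_0,u)\in B_r(0)\big\}$,
\end{center}
where $\inf\varnothing=+\infty$. Thus $y_0$ can be steered to zero exactly when $N^*(0)<\infty$.

\subsection{Main Results}

The first theorem is an all-or-nothing law. It needs no further assumption on the instants.

\begin{theorem}\label{T1}
There is $L_*\in[0,+\infty]$, depending only on $(\tau_k)$, such that the following holds in each of (G1)--(G3).
\begin{itemize}
\item[(1)] If $L<L_*$, there is $C>0$ such that $N^*(0)\le C\|y_0\|$ for all $y_0$.
\item[(2)] If $L>L_*$, then $y(T;y_0,u)=0$ implies $y_0=0$ and $u=0$. Moreover, $N^*(r)\to+\infty$ as $r\to0$ for every $y_0\neq0$.
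\end{itemize}
\end{theorem}

The second theorem determines $L_*$ up to an absolute factor. Let $\ell_*$ be the supremum of those $\ell>0$ for which $(s_k)$ has a subsequence $(\sigma_k)$ with
\begin{equation}\label{crit}
\sum_{k\ge1}\ \prod_{j\ne k}\big|1-e^{\,j(\sigma_j-\sigma_k)/\ell}\big|^{-1}<\infty,
\end{equation}
and let $\ell_*=0$ if there is no such $\ell$.

\begin{theorem}\label{T2}
There is an absolute constant $\kappa_0>0$ such that, for every sequence of instants,
\[
\kappa_0\,\ell_*\le L_*^2\le2\pi^2\ell_* .
\]
In particular, in each of (G1)--(G3), system \eqref{eq} is null controllable for all $L$ if and only if $\ell_*=+\infty$, and for some $L$ if and only if $\ell_*>0$.
\end{theorem}

For evenly distributed instants we find $L_*$ exactly. We call a decreasing sequence $(\sigma_k)$ \emph{regular with density} $c\in(0,\infty)$ if
\[
\lim_{k\to\infty}k\sigma_k=c\quad\text{and}\quad\inf_k\Big(\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\Big)>0 .
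\]

\begin{theorem}\label{T3}~
\begin{itemize}
\item[(1)] For every sequence of instants, $L_*^2\le2\pi\limsup_{k\to\infty}k(T-\tau_k)$.
\item[(2)] If $(s_k)$ has a regular subsequence with density $c$, then $L_*^2\ge2\pi c$.
\end{itemize}
In particular, $L_*^2=2\pi c$ when $(s_k)$ is regular with density $c$.
\end{theorem}

The sufficiency of the rate $1/k$ does not depend on symmetry.

\begin{theorem}\label{T4}
Let $\Omega$ be a bounded domain with $C^\infty$ boundary, and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. There is $c_0=c_0(\Omega,\Gamma)$ with the following property. If $(s_k)$ has a regular subsequence with density $c>c_0$, then there is $C>0$ such that $N^*(0)\le C\|y_0\|$ for all $y_0$.
\end{theorem}

We add some comments on these results.
\begin{itemize}
\item In (G1)--(G3) the critical instants are $T-\tau_k\sim L^2/(2\pi k)$. For example, let $T-\tau_k=ck^{-p}$ for large $k$. Then $L_*=+\infty$ if $p<1$, $L_*=\sqrt{2\pi c}$ if $p=1$, and $L_*=0$ if $p>1$. Indeed, for $p<1$ the gaps of $(1/s_k)$ tend to zero, so there are regular subsequences of every density. Geometric instants, which suffice for interior impulses \cite{BuM}, steer no nonzero state to zero in (G1)--(G3).

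\item On the interval, Theorem \ref{T1} is dual to a Remez-type inequality for M\"untz polynomials on a countable set. Borwein and Erd\'elyi \cite{BE2} proved such inequalities on sets of positive measure, and Mizel and Seidman \cite{MS} applied them to the heat equation. M\"untz approximation on countable sets is discussed in \cite{Al}; see Remark \ref{R2}. DeVore and Zuazua \cite{DZ} studied the approximate recovery of an initial temperature from finitely many time samples. We have not found the threshold $L^2/(2\pi)$ or condition \eqref{crit} in this literature. The length $L_*$ plays the role that the radius of completeness \cite{BeM} plays for complex exponentials.

\item The comparison arguments of Section 2 are classical for Descartes systems. They go back to Pinkus and Smith; see \cite[Chapter 3]{BE1}. The main new estimates are the two-sided product bound of Lemma \ref{prod} and the frequency bound of Lemma \ref{band}. The proof of Theorem \ref{T4} follows the idea in \cite{WZ} of combining analyticity in time with the cost of fast controls.

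\item We do not decide the case $L=L_*$. For general domains we prove only sufficiency, although balls show that Theorem \ref{T4} cannot hold with $c_0=0$.
\end{itemize}

Section 2 collects properties of exponential sums. Sections 3 and 4 prove Theorems \ref{T1} and \ref{T2}. Section 5 proves Theorems \ref{T3} and \ref{T4}, using an interpolation lemma from the Appendix.

\section{Fundamental properties of exponential sums}

For a strictly increasing real sequence $\Lambda=(\lambda_j)_{j\ge1}$, let $E_n(\Lambda)$ be the real span of $e^{-\lambda_1s},\dots,e^{-\lambda_ns}$, and let $E(\Lambda)=\bigcup_nE_n(\Lambda)$. We use two classical facts.

\emph{Descartes' rule} \cite[Section 3.2]{BE1}. A nonzero exponential sum has at most as many real zeros, counted with multiplicity, as there are sign changes in its coefficients, ordered by exponent. In particular, interpolation at $n$ distinct points is uniquely solvable in $E_n(\Lambda)$. We call a nonzero $g\in E_n(\Lambda)$ \emph{full} if it has $n-1$ distinct real zeros. These zeros are then simple, the $n$ coefficients are nonzero and alternate in sign, and to the right of its zeros $g$ has the sign of its first coefficient.

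\emph{The alternation theorem} \cite[Chapter 3]{Ch}. Let $F\subset\mathbb R$ be compact and infinite. Prescribe values, not all zero, at $r\le n$ points to the right of $F$. Among the $g\in E_n(\Lambda)$ with these values, one minimizes $\max_F|g|$. It takes the values $\pm\max_F|g|$ alternately at $n-r+1$ points of $F$.

For a compact infinite set $F\subset[0,T)$, define
\[
\rho_F(\Lambda):=\sup\big\{|g(T)|:\ g\in E(\Lambda),\ \max_F|g|\le1\big\}.
\]
By the case $r=1$, the corresponding supremum over $E_n(\Lambda)$ equals $G_n(T)$, where $G_n\in E_n(\Lambda)$ satisfies $\max_F|G_n|=1$ and $G_n(\sigma_i)=(-1)^{i-1}$ at points $\sigma_1>\dots>\sigma_n$ of $F$. We call $G_n$ the \emph{extremal sum} of $(\Lambda,F)$. It is full, its zeros lie in $(\sigma_n,\sigma_1)$, and $G_n(T)\uparrow\rho_F(\Lambda)$.

Define $h_i\in E_n(\Lambda)$ by $h_i(\sigma_l)=\delta_{il}$. Then $h_i$ is full and has sign $(-1)^{i-1}$ on $(\sigma_1,\infty)$. Hence
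\begin{equation}\label{lag}
G_n(s)=\sum_{i=1}^n|h_i(s)|\quad\text{for }s\ge\sigma_1 .
\end{equation}

\begin{lemma}\label{comp}
Let $G_n$ be the extremal sum of $(\Lambda,F)$, and let $\Lambda'=(\lambda_j')$ satisfy $\lambda_j'\ge\lambda_j$ for all $j$. Then
\[
|g(s)|\le G_n(s)\max_F|g|\quad\text{for }g\in E_n(\Lambda'),\ s\ge\max F .
\]
If only $\lambda_j'+C\ge\lambda_j$ for some constant $C$, then $\rho_F(\Lambda)<\infty$ implies $\rho_F(\Lambda')<\infty$.
\end{lemma}

\begin{proof}
Keep the points $\sigma_i$ fixed. By Lagrange's formula and \eqref{lag}, it suffices to show that $|h_i|$ decreases on $(\sigma_1,\infty)$ when the exponents are raised. Raise them one at a time, starting with the largest.

Suppose that raising the $j$-th exponent turns $h_i$ into $\tilde h_i$. The difference $h_i-\tilde h_i$ involves $n+1$ exponents and vanishes at $\sigma_1,\dots,\sigma_n$. Its $j$-th coefficient is that of $h_i$. So it is full, and its first coefficient has the same sign as that of $h_i$. Therefore $h_i$, $\tilde h_i$ and $h_i-\tilde h_i$ all have sign $(-1)^{i-1}$ on $(\sigma_1,\infty)$, which gives $|\tilde h_i|<|h_i|$ there.

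For the last assertion, apply the first one to $e^{-Cs}g(s)$.
\end{proof}

\begin{lemma}\label{shape}
Let $G\in E_n(\Lambda)$ be full and positive on $[\sigma,\infty)$.
\begin{itemize}
\item[(i)] The function $e^{\lambda_1s}G(s)$ is nondecreasing for $s\ge\sigma$.
\item[(ii)] If $\lambda_1>0$, then $e^{\lambda_1s/2}G(s)$ is nonincreasing for $s\ge\sigma+4\sum_{j\le n}1/\lambda_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $f_1=G$ and $f_{i+1}=f_i'+\lambda_if_i$, so that $f_{n+1}=0$. For $i\le n$, the sum $f_i$ has exponents $\lambda_i,\dots,\lambda_n$. Its first coefficient is the $i$-th coefficient of $G$ times $\prod_{l<i}(\lambda_l-\lambda_i)$, and is therefore positive. By Rolle's theorem, $f_i$ has $n-i$ zeros to the left of $\sigma$. Hence $f_i>0$ on $[\sigma,\infty)$. Assertion (i) follows from $f_2\ge0$.

Solving the differential equations gives $G(\sigma+r)=\sum_{i\le n}f_i(\sigma)D_i(r)$, where $D_i$ is the convolution on $[0,\infty)$ of $e^{-\lambda_1r},\dots,e^{-\lambda_ir}$. Up to a positive factor, $e^{\lambda_1r/2}D_i(r)$ is the density of a sum of independent exponential variables with rates $\lambda_l-\lambda_1/2\ge\lambda_l/2$, $l\le i$. This density is log-concave, and its mean is at most $2\sum_{j\le n}1/\lambda_j$. It is nondecreasing up to its mode, so the mode is at most twice the mean. Beyond the mode it is nonincreasing. This proves (ii).
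\end{proof}

\begin{lemma}\label{move}
Let $G,\tilde G\in E_n(\Lambda)$ be full, with all zeros less than $T$ and $G(T)=\tilde G(T)=1$. Suppose that the zeros of $\tilde G$ are obtained from those of $G$ by replacing one zero $z$ by $z'<z$, and that $G$ has no zero in $[z',z)$. Then $|\tilde G|\le|G|$ on $(-\infty,z']$.
\end{lemma}

\begin{proof}
The sum $G-\tilde G$ vanishes at $T$ and at the $n-2$ common zeros, so it is full. It equals $G$ at $z'$, and hence has the sign of $G$ on $(-\infty,z']$. Counting zeros from $T$ shows that $\tilde G$ also has the sign of $G$ on $(-\infty,z')$. So $|G|=|\tilde G|+|G-\tilde G|$ there.
\end{proof}

\section{The critical length}

\subsection{Definition and first properties}

Put
\[
K_k:=\{0\}\cup\{s_i:i\ge k\},\quad K:=K_1,\quad J:=\Big[\frac{s_1+T}2,\,T\Big],\quad\Lambda_L:=\big((\pi j/L)^2\big)_{j\ge1}.
\]
Define $L_k:=\sup\{L>0:\rho_{K_k}(\Lambda_L)<\infty\}$, with $\sup\varnothing=0$, and set
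\[
L_*:=L_1 .
\]
Suppose that $\lambda_j/j^2\to(\pi/L)^2$. Lemma \ref{comp}, applied to $\Lambda$ and $\Lambda_{L'}$ with $L'$ between $L$ and $L_k$, gives
\begin{equation}\label{dich}
\rho_{K_k}(\Lambda)<\infty\ \text{ if }L<L_k,\qquad\rho_{K_k}(\Lambda)=\infty\ \text{ if }L>L_k .
\end{equation}
Multiplying $T$ and all $s_k$ by the same positive factor multiplies $L_*^2$ and $\ell_*$ by that factor. We refer to this as \emph{scaling}.

\begin{lemma}\label{peak}
Let $\lambda_j/j^2\to(\pi/L)^2$ with $L>L_{k+1}$. For each $\varepsilon>0$ there is $f\in E(\Lambda)$ such that $f(s_k)=1$ and $|f|\le\varepsilon$ on $K_{k+1}\cup J$.
\end{lemma}

\begin{proof}
Choose $p$ so large that
\[
\lambda_p>0,\qquad4\sum_{j\ge p}\frac1{\lambda_j}\le s_k-s_{k+1},\qquad e^{-\lambda_p(T-s_1)/4}\le\varepsilon .
\]
Let $G_n$ be the extremal sums of $\big((\lambda_j)_{j\ge p},K_{k+1}\big)$. By \eqref{dich}, $G_n(T)\to\infty$. By Lemma \ref{shape}(ii),
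\[
0<G_n(s)\le e^{-\lambda_p(s-s_k)/2}G_n(s_k)\quad\text{for }s\ge s_k .
\]
Thus $G_n(s_k)\to\infty$, and $f=G_n/G_n(s_k)$ works for large $n$.
\end{proof}

\begin{lemma}\label{tail}
For every $k$ we have $L_k=L_*$.
\end{lemma}

\begin{proof}
Clearly $L_{k+1}\le L_k$. Let $L>L_{k+1}$, and let $G_n$ be the extremal sums of $(\Lambda_L,K_{k+1})$. The functions $g_n=G_n/G_n(T)$ tend to zero uniformly on $K_{k+1}$, and $g_n(s_k)$ is bounded by Lemma \ref{shape}(i).

Take $f$ from Lemma \ref{peak}. For large $n$, the sum $g_n-g_n(s_k)f$ is $O(\varepsilon)$ on $K_k$ and equals $1+O(\varepsilon)$ at $T$. Hence $\rho_{K_k}(\Lambda_L)=\infty$ and $L\ge L_k$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

In each geometry, separation of variables gives orthonormal bases $(v_m)$ of $L^2(\Gamma)$ and $(e_{m,j})$ of $L^2(\Omega)$ such that
\[
-\Delta e_{m,j}=\lambda_{m,j}e_{m,j},\qquad B^*e_{m,j}=b_{m,j}v_m,\qquad b_{m,j}\ne0 .
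\]
Each sequence $\Lambda^m=(\lambda_{m,j})_{j\ge1}$ is positive and strictly increasing, and
\begin{equation}\label{spec}
\lambda_{m,j}\ge\frac{\pi^2(j-1)^2}{L^2},\qquad\lim_{j\to\infty}\frac{\lambda_{m,j}}{j^2}=\frac{\pi^2}{L^2},\qquad\sum_me^{-a\lambda_{m,1}}<\infty\ \ (a>0).
\end{equation}
In (G1) there is one index $m$. In (G2) the $v_m$ are the Dirichlet eigenfunctions of $\Omega'$. In (G3) they are spherical harmonics, and $L\sqrt{\lambda_{m,j}}$ is the $j$-th positive zero of a Bessel function of nonnegative order. This zero exceeds $(j-1)\pi$ and is asymptotic to $j\pi$ \cite[Chapter XV]{Wa}.

For a finite combination $\varphi_0$ of the $e_{m,j}$ with $m$ fixed, write $B^*e^{s\Delta}\varphi_0=g(s)v_m$. The map $\varphi_0\mapsto g$ is a bijection onto $E(\Lambda^m)$. Put $Y_m(g):=\langle y_0,e^{T\Delta}\varphi_0\rangle$. By \eqref{sol},
\begin{equation}\label{dual}
\langle y(T;y_0,u),\varphi_0\rangle=Y_m(g)+\sum_k\langle u_k,v_m\rangle\,g(s_k).
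\end{equation}
Boundary observability on the time interval $J$ gives a constant $C$, independent of $m$, with
\begin{equation}\label{obs}
|Y_m(g)|\le C\|y_0\|\max_J|g| .
\end{equation}
See \cite{FR} for (G1) and \cite{FI} for (G3). In (G2), each mode is a solution for (G1) multiplied by a decreasing exponential in time, so the estimate follows from that for (G1).

Suppose that a finite measure $\mu$ on $K$ satisfies
\begin{equation}\label{mom}
\int_Kg\,d\mu=-Y_m(g)\quad\text{for all }g\in E(\Lambda^m).
\end{equation}
Take $g(s)=e^{-\lambda_{m,j}s}$ and let $j\to\infty$. By \eqref{obs}, we obtain $\mu(\{0\})=0$.

\emph{Step 1. The case $L<L_*$.} Choose $L'\in(L,L_*)$ and $\eta\in(0,1)$ with $(1-\eta)L'^2>L^2$. By \eqref{spec}, there is $C_1\ge0$ such that
\[
\lambda_{m,j}-\eta\lambda_{m,1}+C_1\ge(\pi j/L')^2\quad\text{for all }m,j .
\]
The extremal sums of $(\Lambda_{L'},K)$ are uniformly bounded on $J$, by \eqref{dich} and Lemma \ref{shape}(i). Apply Lemma \ref{comp} to $e^{(\eta\lambda_{m,1}-C_1)s}g(s)$. With $a=\eta(T-s_1)/2$, this gives
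\[
\max_J|g|\le Ce^{-a\lambda_{m,1}}\max_K|g|\quad\text{for all }m\text{ and all }g\in E(\Lambda^m).
\]
By \eqref{obs} and the Hahn--Banach theorem, there is a measure $\mu_m$ satisfying \eqref{mom} whose total variation is at most $Ce^{-a\lambda_{m,1}}\|y_0\|$.

Set $u_k=\sum_m\mu_m(\{s_k\})v_m$. Then $\|u\|_1\le C\|y_0\|$ by \eqref{spec}. Since $\mu_m(\{0\})=0$, identity \eqref{dual} gives $y(T;y_0,u)=0$.

\emph{Step 2. The case $L>L_*$.} We claim that \eqref{mom} forces $\mu=0$, and hence $Y_m=0$. Suppose that $\mu(\{s_i\})=0$ for all $i<k$. By Lemma \ref{tail}, we may test \eqref{mom} with the function $f$ of Lemma \ref{peak}. This yields
\[
|\mu(\{s_k\})|\le\varepsilon\big(|\mu|(K)+C\|y_0\|\big)\quad\text{for every }\varepsilon>0 .
\]
The claim follows by induction.

If $y(T;y_0,u)=0$, apply the claim to $\mu=\sum_k\langle u_k,v_m\rangle\delta_{s_k}$ for each $m$. We get $u=0$ and $y_0=0$. If $N^*(r)$ stays bounded as $r\to0$, then for each $m$ the corresponding measures have a weak-$*$ limit point. By \eqref{dual} it satisfies \eqref{mom}, so again $y_0=0$. \qed

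\section{The critical length for arbitrary instants}

Let $\Lambda^\circ=(0,1,4,9,\dots)$. We use the following consequence of the standard bounds for biorthogonal families \cite[Theorem 1.5]{BBGO}. There is an absolute constant $C$ such that every finite sum $g(s)=\sum_{j\ge0}c_je^{-j^2s}$ satisfies
\begin{equation}\label{bio}
|c_j|\,e^{-j^2t}\le e^{C(j+1/\delta)}\max_{[t,t+\delta]}|g|\quad\text{for }t\in\mathbb R,\ 0<\delta\le1 .
\end{equation}

For $Z=\{z_1>\dots>z_n\}$, let $G_Z(s)=1+\sum_{j=1}^nc_je^{-j^2s}$ be the full sum with zero set $Z$. The next lemma compares it with a product, uniformly in $n$ and $Z$.

\begin{lemma}\label{prod}
There are absolute constants $\alpha\in(0,1]$ and $C$ such that, for every $Z$ and every $s\in\mathbb R$,
\[
C^{-1}\prod_{j=1}^n\big|1-e^{\alpha j(z_j-s)}\big|\le|G_Z(s)|\le\prod_{j=1}^n\big|1-e^{(2j-1)(z_j-s)}\big| .
\]
\end{lemma}

\begin{proof}
Put $a_j=2j-1$ and $P(s)=\prod_j(1-e^{a_j(z_j-s)})$.

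\emph{Step 1. The quotient $P/G_Z$ is nonincreasing and at least $1$ on $\mathbb R$.} We prove this by induction on $n$, for any exponents $0=\lambda_0<\dots<\lambda_n$ whose gaps $a_j=\lambda_j-\lambda_{j-1}$ increase strictly. The case $n=1$ is trivial.

For $n\ge2$, let $\hat G$ be the full sum with exponents $\lambda_j-a_1$ ($1\le j\le n$), constant term $1$ and zeros $z_2,\dots,z_n$. Its gaps are $a_2,\dots,a_n$. By the induction hypothesis, it suffices to treat $Q/G_Z$, where $Q=(1-e^{a_1(z_1-s)})\hat G$.

For $\kappa\in\mathbb R$, the exponents of $Q-\kappa G_Z$ are
\[
\lambda_0<\lambda_1<\lambda_2-a_1<\lambda_2<\dots<\lambda_n-a_1<\lambda_n .
\]
For $j\ge2$, the coefficient at $\lambda_j-a_1$ has sign $(-1)^{j-1}$. So there are at most $n+1$ sign changes. The sum vanishes on $Z$, hence the analytic function $Q/G_Z$ takes each value $\kappa$ at most once. It is therefore monotone, and it tends to $1$ at $+\infty$.

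For $\kappa=1$ the constant term disappears, and at most $n$ sign changes are possible. All of them must occur, so the coefficient at $\lambda_1$ is positive. Thus $Q/G_Z>1$ near $+\infty$. This proves Step 1 and the upper bound.

\emph{Step 2. For $0\le q\le n$, with $c_0=1$,}
\begin{equation}\label{coef}
|c_q|\ge4^{-q}\exp\Big(\sum_{j\le q}a_jz_j\Big).
\end{equation}
Let $Z_i=\{z_1,\dots,z_i\}$. The difference $G_{Z_{i+1}}-G_{Z_i}$ has exponents $1,4,\dots,(i+1)^2$ and is full. Its last coefficient has sign $(-1)^{i+1}$. So its coefficient at $j^2$ has sign $(-1)^j$, like $c_j$. Hence $|c_q|$ increases when further zeros are added, and we may assume that $q=n$.

By Cramer's rule,
\[
|c_n|=\big|\det(e^{-(i-1)^2z_j})\big|\big/\big|\det(e^{-i^2z_j})\big|,\qquad1\le i,j\le n .
\]
Let $V$ denote the Vandermonde product and $D_\mu={\rm diag}(\mu_i)$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} reads
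\[
\big|\det(e^{-\mu_iz_j})\big|=C_n|V(\mu)V(z)|\int_{U(n)}e^{-{\rm tr}(D_\mu UD_zU^*)}\,dU .
\]
Since $(a_j)$ increases and $(z_j)$ decreases, ${\rm tr}(D_aUD_zU^*)\ge\sum_ja_jz_j$ for every unitary $U$. As $i^2-(i-1)^2=a_i$, the quotient of the two integrals is at least $\exp(\sum_ja_jz_j)$. The quotient of the Vandermonde products is
\[
\prod_{l=1}^{n-1}\frac{l^2}{n^2-l^2}=\binom{2n-1}{n}^{-1}\ge4^{-n}.
\]
This proves \eqref{coef}.

\emph{Step 3. The lower bound.} Fix $s$. Let $q\ge1$ be the smallest integer such that $q>n$ or $z_q\le s-1/q$, and put $t=s-1/q$. Then $z_j>s-1/j$ for $j<q$, and $z_j\le t$ for $j\ge q$. Set $A=\sum_{j<q}a_j(z_j-t)$. Each term of $A$ exceeds $-2$, so
\[
\max_{[t,s]}|P|\le\prod_{j<q}\max\big\{1,e^{a_j(z_j-t)}\big\}\le e^{2q+A}.
\]
Since $\sum_{j<q}a_j=(q-1)^2$, estimates \eqref{coef} and \eqref{bio} give
\[
4^{-q}e^A\le|c_{q-1}|e^{-(q-1)^2t}\le e^{2Cq}\max_{[t,s]}|G_Z| .
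\]
Thus $P/G_Z\le e^{C'q}$ at some point of $[t,s]$, with $C'>0$ absolute. By Step 1, $|P(s)|\le e^{C'q}|G_Z(s)|$.

Let $\alpha\in(0,1]$. For all real $v$ we have $|1-e^{\alpha jv}|\le|1-e^{a_jv}|$. For $v>-1/j$ we also have
\[
|1-e^{\alpha jv}|\le e^2\alpha\,|1-e^{a_jv}| .
\]
This follows from convexity if $v\ge0$, and from the mean value theorem if $v<0$. Therefore
\[
\prod_{j=1}^n\big|1-e^{\alpha j(z_j-s)}\big|\le(e^2\alpha)^{q-1}e^{C'q}|G_Z(s)| .
\]
The choice $\alpha=e^{-C'-2}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For a finite or infinite set $S=\{\sigma_1>\sigma_2>\cdots\}$, let $W_\ell(S)$ be the expression in \eqref{crit}. It increases with $\ell$. It does not increase when $S$ is replaced by an initial segment, because the factors with $j>k$ are at least $1$.

We claim that $(s_k)$ has a subsequence satisfying \eqref{crit} if and only if
\begin{equation}\label{fin}
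\sup_n\ \inf\big\{W_\ell(S):S\subset K,\ \#S=n\big\}<\infty .
\end{equation}
Initial segments give one implication. Conversely, take sets $S_n\subset K$ with $\#S_n=n$ and $W_\ell(S_n)\le C$. Along a diagonal subsequence, the $k$-th point of $S_n$ converges to some $\sigma_k\in K$, for each $k$. The bound on initial segments prevents two limits from coinciding. So $(\sigma_k)$ decreases strictly and is a subsequence of $(s_k)$. Its initial segments satisfy $W_\ell\le C$, and monotone convergence gives \eqref{crit}.

Let $G_n$ be the extremal sums of $(\Lambda^\circ,K)$, and let $G_n(\infty)$ be their constant terms. By Lemma \ref{shape}(i) and \eqref{bio},
\[
G_n(T)\le G_n(\infty)\le CG_n(T),
\]
with $C$ independent of $n$. If $S\subset K$ has $n$ points, the Lagrange function of $\sigma\in S$ is $G_{S\setminus\{\sigma\}}/G_{S\setminus\{\sigma\}}(\sigma)$. Lagrange's formula and \eqref{lag} therefore give
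\[
G_n(\infty)=\min_{S\subset K,\ \#S=n}\ \sum_{\sigma\in S}\big|G_{S\setminus\{\sigma\}}(\sigma)\big|^{-1}.
\]
The rank of $\sigma_j$ in $S\setminus\{\sigma\}$ lies between $j/2$ and $j$. By Lemma \ref{prod}, the last sum lies between $W_{1/2}(S)$ and $CW_{2/\alpha}(S)$.

Now use \eqref{dich} and \eqref{fin}. If $L_*>\pi$, then $\rho_K(\Lambda^\circ)<\infty$, so $\ell_*\ge1/2$. If $\ell_*>2/\alpha$, then $\rho_K(\Lambda^\circ)<\infty$, so $L_*\ge\pi$. Scaling gives the theorem with $\kappa_0=\pi^2\alpha/2$.
\end{proof}

\section{The critical rate}

\subsection{Proof of Theorem \ref{T3}(1)}

By scaling, it suffices to show that $\limsup ks_k<\pi/2$ implies $L_*\le\pi$. Choose $b$ with $2\limsup ks_k<b<\pi$. Poisson summation gives
\[
\theta(s):=\sum_{j\in\mathbb Z}(-1)^je^{bj-j^2s}=2\sqrt{\frac\pi s}\ \sum_{l=1,3,5,\dots}e^{(b^2-\pi^2l^2)/(4s)}\cos\frac{\pi lb}{2s}.
\]
Thus $\theta$ extends continuously by $\theta(0)=0$, and it vanishes at the points $z_k=b/(2k-1)$. Since $\theta(T)$ is a nonconstant entire function of $b$, we may assume that $\theta(T)\ne0$. Fix $k_0$ such that $s_k<z_k<T$ for all $k\ge k_0$.

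Let $\varepsilon>0$. Choose $p\ge k_0$ with $|\theta|\le\varepsilon|\theta(T)|/2$ on $[0,s_{p+1}]$. The function $\theta$ is a uniform limit on $[0,T]$ of elements of $E(\Lambda^\circ)$, as one sees by truncating the series of $\theta(\cdot+h)$ and letting $h\downarrow0$. We correct such an approximation by a small interpolating sum. This gives $n$ and $g\in E_n(\Lambda^\circ)$ such that $|g|\le\varepsilon$ on $[0,s_{p+1}]$ and
\[
g(T)=1,\qquad g(z_k)=0\quad(k_0\le k\le p).
\]
Among the elements of $E_n(\Lambda^\circ)$ with these values, let $G$ minimize $\max_{[0,s_{p+1}]}|G|$. By the alternation theorem, $G$ is full and its remaining zeros lie in $(0,s_{p+1})$.

Now replace the zero $z_k$ by $s_k$, successively for $k=p,p-1,\dots,k_0$. By Lemma \ref{move}, the resulting sum equals $1$ at $T$ and is bounded by $\varepsilon$ on $K_{k_0}$. Hence $\rho_{K_{k_0}}(\Lambda^\circ)=\infty$. By \eqref{dich} and Lemma \ref{tail}, $L_*\le\pi$. \qed

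\subsection{Proof of Theorem \ref{T3}(2)}

We work in the variable $x=1/s$, in which a regular sequence has asymptotic spacing $1/c$. Put
\[
Q_x:=\{z\in\mathbb C:\ x/2\le\re z\le2x,\ |\im z|\le x/8\}.
\]
The following local sampling estimate is proved in the Appendix.

\begin{lemma}\label{interp}
Let $(\sigma_k)$ be regular with density $c$, and put $x_k=1/\sigma_k$. Let $0\le\omega<\pi c$ and $\gamma=(\pi c-\omega)/16$. For each $\eta>0$ there is $X$ such that the following holds for $x\ge X$. If $f$ is holomorphic near $Q_x$, with values in a Hilbert space, and $|f(z)|\le Me^{\omega|\im z|}$ on $Q_x$, then
\[
|f(x)|\le e^{\eta x}\Big(Me^{-\gamma x}+\max_{x/2\le x_k\le2x}|f(x_k)|\Big).
\]
\end{lemma}

The next lemma bounds the frequency, in the variable $x$, of the boundary flux of a solution on $(0,\pi)$. It is the source of the constant $2\pi$. Put
\[
A_\beta:=\big(\max\{\pi^2/4+\beta,\,0\}\big)^{1/2}.
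\]

\begin{lemma}\label{band}
Let $F(z)=z^{-1/2}\sum_{j\ge1}c_je^{-j^2/z}$ for $\re z>0$, where $(c_j)$ grows at most exponentially. Suppose that $\beta\le1$ and $|F(x)|\le Me^{\beta x}$ for all $x>0$.
\begin{itemize}
\item[(i)] For every $a>A_\beta$ we have $|c_j|\le C(a,\beta)Me^{2aj}$.
\item[(ii)] Let $\omega>\pi A_\beta$ and $\eta\in(0,1]$. For $x\ge1$ and $|y|\le x/4$,
\[
|F(x+iy)|\le C(\beta,\omega,\eta)\,Me^{(\beta+\eta)x+\omega|y|}.
\]
\item[(iii)] If $e^{-\beta x}F(x)$ is bounded on $(0,\infty)$ for every real $\beta$, then $F=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The Laplace transform $\Phi(p)=\int_0^\infty F(x)e^{-px}dx$ is holomorphic for $\re p>\beta$, and $|\Phi(p)|\le M/(\re p-\beta)$. Recall that
\[
\int_0^\infty x^{-1/2}e^{-j^2/x-px}dx=\sqrt{\pi/p}\;e^{-2j\sqrt p}.
\]
Hence, when $\re w^2$ is large and $\re w>0$,
\begin{equation}\label{psi}
\Psi(w):=\pi^{-1/2}w\,\Phi(w^2)=\sum_{j\ge1}c_je^{-2jw}.
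\end{equation}
The right-hand side has period $i\pi$.

(i) The half-strip $\{\re w>A_\beta,\ |\im w|\le\pi/2\}$ lies in $\{\re w^2>\beta\}$. By analytic continuation, $\Psi$ takes the same values on its two horizontal sides. Cauchy's theorem then gives
\[
c_j=\frac1\pi\int_{-\pi/2}^{\pi/2}\Psi(a+ib)\,e^{2j(a+ib)}\,db\quad\text{for every }a>A_\beta .
\]
This proves (i). Consequently the series in \eqref{psi} converges for $\re w>A_\beta$. It agrees with $\Psi$ on the connected set $\{\re w>A_\beta,\ \re w^2>\beta\}$, and we use it to extend $\Psi$ and $\Phi$.

(ii) Choose $a>A_\beta$ with $2a\sqrt{a^2-\beta}=\omega$. Termwise Gaussian integration gives
\[
F(z)=\frac1{i\sqrt\pi}\int_{\re w=a}\Psi(w)e^{w^2z}\,dw=\frac1{2\pi i}\int\Phi(p)e^{pz}\,dp .
\]
The last integral runs along the parabola $|\im p|=2a\sqrt{a^2-\re p}$. Replace the arc on which $\re p\ge\beta+\eta$ by its vertical chord. On the chord, $|\Phi|\le M/\eta$. On the remaining arcs, $|\Psi|\le CM$ by (i).

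Since $\beta\le1$ and $a^2-\beta\ge\pi^2/4$, the number $C_1=a/\sqrt{a^2-\beta}$ is at most $2$. By concavity, $|\im p|\le\omega+C_1(\beta-\re p)$ on the new contour. For $z=x+iy$, it follows that
\[
\re(pz)\le\beta x+\omega|y|+(\re p-\beta)(x-C_1|y|).
\]
Here $x/2\le x-C_1|y|\le x$ and $\re p\le\beta+\eta$. Integration gives (ii).

(iii) In this case $\Psi$ is entire, odd and $i\pi$-periodic, and it tends to zero as $\re w\to+\infty$. By Liouville's theorem, $\Psi=0$.
\end{proof}

We now prove Theorem \ref{T3}(2). By scaling, it suffices to show that $c>\pi/2$ implies $\rho_K(\Lambda_\pi)<\infty$. Let $(\sigma_k)$ be the regular subsequence and $x_k=1/\sigma_k$. Choose $\varepsilon\in(0,1]$ and $\omega$ with $\pi A_\varepsilon<\omega<\pi c$. Put $\gamma=(\pi c-\omega)/16$ and $\eta=\min\{\gamma/4,\varepsilon/2\}$.

Let $F$ be as in Lemma \ref{band}, with $\beta\le\varepsilon$. By part (ii), we may apply Lemma \ref{interp} to $e^{-\beta z}F(z)$, with $CMe^{2\eta x}$ in place of $M$. For $x\ge X$ this gives
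\begin{equation}\label{gain}
e^{-\beta x}|F(x)|\le C_\beta Me^{-\gamma x/4}+e^{\eta x}\max_{x/2\le x_k\le2x}e^{-\beta x_k}|F(x_k)| .
\end{equation}

Suppose that $\rho_K(\Lambda_\pi)=\infty$. After normalization, there are $g_n\in E(\Lambda_\pi)$ such that $\max_K|g_n|\to0$ and the functions $F_n(x)=x^{-1/2}g_n(1/x)$ satisfy
\[
\sup_{x>0}e^{-\varepsilon x}|F_n(x)|=1 .
\]
By \eqref{gain} with $\beta=\varepsilon$, there is $X'$ such that $e^{-\varepsilon x}|F_n(x)|\le1/2$ for all $x\ge X'$ and all large $n$. So the supremum over $(0,X']$ equals $1$.

By Lemma \ref{band}(i), a subsequence converges coefficientwise, and uniformly on bounded subsets of $(0,\infty)$, to a function $F$ of the form considered in that lemma. Then $F\ne0$, $|F(x)|\le e^{\varepsilon x}$, and $F(x_k)=0$ for all $k$.

For this $F$ and any $\beta\le\varepsilon$, estimate \eqref{gain} shows that boundedness of $e^{-\beta x}F$ implies boundedness of $e^{-(\beta-\gamma/4)x}F$. Iterating from $\beta=\varepsilon$ and using Lemma \ref{band}(iii), we get $F=0$. This is a contradiction. \qed

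\subsection{Proof of Theorem \ref{T4}}

For $\varphi_0\in D(\Delta)$, put $\varphi(s)=e^{s\Delta}\varphi_0$ and $g=B^*\varphi$. Write $|\cdot|$ for the norm of $L^2(\Gamma)$. The boundary Carleman estimate of \cite{FI} gives $C_0=C_0(\Omega,\Gamma)$ such that
\begin{equation}\label{cost}
\|\varphi(s)\|\le e^{C_0/s}\max_{[s/2,s]}|g|\quad\text{for }0<s\le1 .
\end{equation}
Set $\kappa=C_0+6$ and $c_0=16(6\kappa+2)/\pi$. Let $(\sigma_k)$ be a regular subsequence with density $c>c_0$, and put $x_k=1/\sigma_k$. For $0<\delta\le\min\{1,T\}$, define
\[
M=\sup_{0<s\le\delta}e^{-\kappa/s}\|\varphi(s)\|<\infty,\qquad R=\sup_ke^{-x_k}|g(\sigma_k)| .
\]
Let $x\ge1/\delta$ and $z\in Q_x$. Then $\re(1/z)\ge1/(3x)$. The trace theorem and the spectral theorem give
\[
|g(1/z)|\le C\|\Delta\varphi(1/z)\|\le Cx\,\|\varphi(1/(6x))\|\le CxMe^{6\kappa x}.
\]
Apply Lemma \ref{interp} with $\omega=0$ and $\eta=1$, so that $\gamma>6\kappa+2$. If $\delta$ is small enough, independently of $\varphi_0$, we obtain
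\[
|g(1/x)|\le CxMe^{-x}+e^{3x}R\le M/2+e^{3x}R\quad\text{for }x\ge1/\delta .
\]
Inserting this in \eqref{cost} yields $M\le M/2+R$. Hence
\[
\|\varphi(T)\|\le\|\varphi(\delta)\|\le2e^{\kappa/\delta}\sup_ke^{-x_k}|g(\sigma_k)| .
\]
The sequence $e^{-x_k}g(\sigma_k)$ tends to zero. We may therefore use the Hahn--Banach theorem in the space of null sequences in $L^2(\Gamma)$. It gives $w_k\in L^2(\Gamma)$ such that $\sum_ke^{x_k}|w_k|\le C\|y_0\|$ and
\[
\langle y_0,\varphi(T)\rangle+\sum_k\langle w_k,g(\sigma_k)\rangle=0\quad\text{for all }\varphi_0\in D(\Delta).
\]
Apply the impulse $w_k$ at time $T-\sigma_k$, and the zero impulse at all other instants. By \eqref{sol}, this control steers $y_0$ to zero. \qed

\begin{remark}\label{R1}
Theorems \ref{T1}--\ref{T3} also hold for one interior actuator on $(0,L)$. Here the jumps are $y(\tau_k)=y(\tau_k^-)+u_kb$, with $u_k\in\mathbb R$ and $b\in L^2(0,L)$. We require that the sine coefficients $b_j$ of $b$ be nonzero and satisfy $\log|b_j|=o(j^2)$. Under this assumption \eqref{obs} follows from \eqref{bio}, and the proof in Section 3.2 is unchanged.
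\end{remark}

\begin{remark}\label{R2}
Let $(s_k)$ be regular with density $c$, and let $\mathcal K=\{1\}\cup\{e^{-s_k}:k\ge1\}$. The span of $\xi,\xi^4,\xi^9,\dots$ is dense in $C(\mathcal K)$ if $c<\pi/2$, and it is not dense if $c>\pi/2$. The first statement is Step 2 of Section 3.2 with $L=\pi$ and $y_0=0$. In the second case, Lemmas \ref{comp}, \ref{shape}(i) and \ref{tail} give $|g(s_1)|\le C\max_{K_2}|g|$ for all $g\in E(\Lambda_\pi)$, which excludes density.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{interp}]
Let $d=\inf_k(x_{k+1}-x_k)>0$ and $S(z)=\prod_k(1-z^2/x_k^2)$. Since $k/x_k\to c$, Levinson's estimates for canonical products \cite{Le} give the following bounds, for each $\varepsilon>0$:
\[
|S(z)|\le C_\varepsilon e^{\pi c|\im z|+\varepsilon|z|},\qquad|S'(x_k)|^{-1}\le C_\varepsilon e^{\varepsilon x_k},
\]
and
\[
|S(z)|^{-1}\le C_\varepsilon e^{-\pi c|\im z|+\varepsilon|z|}\quad\text{if }|z\pm x_k|\ge d/2\text{ for all }k .
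\]
We may assume that $x$ is not one of the $x_k$. Choose $r_\pm\in[x/8,\,x/8+d]$ so that $x-r_-$ and $x+r_+$ are at distance at least $d/2$ from every $x_k$. For large $x$, the rectangle $D=[x-r_-,x+r_+]+i[-x/8,x/8]$ lies in $Q_x$.

Put $\mu=4(\pi c-\omega)/x$. By the residue theorem,
\[
f(x)=\frac1{2\pi i}\int_{\partial D}\frac{S(x)e^{-\mu(z-x)^2}}{S(z)(z-x)}f(z)\,dz+\sum_{x_k\in D}\frac{S(x)e^{-\mu(x_k-x)^2}}{S'(x_k)(x-x_k)}f(x_k).
\]
Write $z-x=a+ib$. On $\partial D$ we have $\mu b^2\le(\pi c-\omega)|b|/2$, and either $|b|=x/8$ or $|a|\ge x/8$. Therefore
\[
-(\pi c-\omega)|b|-\mu(a^2-b^2)\le-\tfrac12(\pi c-\omega)|b|-\mu a^2\le-\gamma x .
\]
So the integral is bounded by $C_\varepsilon Me^{(3\varepsilon-\gamma)x}$.

The sum has $O(x)$ terms. The mean value theorem and Cauchy's estimate give $|S(x)/(x-x_k)|\le C_\varepsilon e^{2\varepsilon x}$. Hence the coefficient of each $f(x_k)$ is at most $C_\varepsilon e^{4\varepsilon x}$. Taking $\varepsilon=\eta/5$ and $x$ large proves the lemma.
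\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} Almira J.M., M\"untz type theorems I, Surv. Approx. Theory, 2007, 3: 152-194.

\bibitem{AEWZ} Apraiz J., Escauriaza L., Wang G. and Zhang C., Observability inequalities and measurable sets, J. Eur. Math. Soc., 2014, 16: 2433-2475.

\bibitem{BBGO} Benabdallah A., Boyer F., Gonz\'alez-Burgos M. and Olive G., Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains, SIAM J. Control Optim., 2014, 52: 2970-3001.

\bibitem{BeM} Beurling A. and Malliavin P., On the closure of characters and the zeros of entire functions, Acta Math., 1967, 118: 79-93.

\bibitem{BE1} Borwein P. and Erd\'elyi T., Polynomials and Polynomial Inequalities, Springer, New York, 1995.

\bibitem{BE2} Borwein P. and Erd\'elyi T., Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces, J. Amer. Math. Soc., 1997, 10: 327-349.

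\bibitem{BuM} Burq N. and Moyano I., Propagation of smallness and control for heat equations, arXiv:1912.07402.

\bibitem{Ch} Cheney E.W., Introduction to Approximation Theory, McGraw-Hill, New York, 1966.

\bibitem{DZ} DeVore R. and Zuazua E., Recovery of an initial temperature from discrete sampling, Math. Models Methods Appl. Sci., 2014, 24: 2487-2501.

\bibitem{DWZ} Duan Y., Wang L. and Zhang C., Minimal time impulse control of an evolution equation, J. Optim. Theory Appl., 2019, 183: 902-919.

\bibitem{FR} Fattorini H.O. and Russell D.L., Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal., 1971, 43: 272-292.

\bibitem{FI} Fursikov A.V. and Imanuvilov O.Yu., Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{IZ} Itzykson C. and Zuber J.-B., The planar approximation II, J. Math. Phys., 1980, 21: 411-421.

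\bibitem{Le} Levinson N., Gap and Density Theorems, Amer. Math. Soc. Colloq. Publ. 26, New York, 1940.

\bibitem{MS} Mizel V.J. and Seidman T.I., An abstract bang-bang principle and time-optimal boundary control of the heat equation, SIAM J. Control Optim., 1997, 35: 1204-1216.

\bibitem{PWX} Phung K.D., Wang G. and Xu Y., Impulse output rapid stabilization for heat equations, J. Differential Equations, 2017, 263: 5012-5041.

\bibitem{QW} Qin S. and Wang G., Controllability of impulse controlled systems of heat equations coupled by constant matrices, J. Differential Equations, 2017, 263: 6456-6493.

\bibitem{WZ} Wang G. and Zhang C., Observability inequalities from measurable sets for some abstract evolution equations, SIAM J. Control Optim., 2017, 55: 1862-1886.

\bibitem{Wa} Watson G.N., A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

\bibitem{XY} Xin Y. and Yan Q., Minimal time control for the heat equation with multiple impulses, arXiv:2509.19811.

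\end{thebibliography}
\end{document}
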